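# Finite Convergence of Mixed Integer Cutting Plane Algorithms by Rounding the Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial time procedure that rewrites any rational valid inequality of a rational mixed integer program as a nonnegative combination of valid inequalities from one finite family. A cutting plane algorithm that adds these inequalities and keeps them terminates, whatever its source of cuts, choice of rows, pivot rule and objective. When the integer variables are 0-1, the bound on the number of iterations depends only on the dimensions and on the matrix of the continuous variables. We also obtain a finite pure cutting plane algorithm for all rational mixed integer programs that uses polynomial space and polynomial time per iteration. Our bounds on the number of iterations are exponential.

## 1 Introduction

The finiteness of Gomory's algorithms [12,13] rests on three ingredients: a particular cut, a lexicographic choice of the LP solution and of the source row, and an objective that takes integer values. Merely cutting off the current solution is not enough. Gomory and Hoffman [14] showed that the cuts of Dantzig [7] can fail to converge, and Bowman and Nemhauser [2] proved finiteness for a strengthened version. Cuts from a finite list, such as the facets of fixed relaxations, need no termination proof, but an efficient separation routine may find none that is violated.

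Richard, de Farias and Nemhauser [20] sought the advantages of both kinds of cuts. For 0-1 mixed integer programs they derive, from any fractional tableau row, a violated facet of a knapsack relaxation. These relaxations change with the tableau, and their convergence proof still needs Gomory's other two ingredients. In particular, the objective is scaled to be integer at every extreme point, which can require exponentially many bits. For instance, linearize $y_j=x_jy_0$ for $x\in\{0,1\}^m$ and $y_0\in[0,1]$, and impose $y_0+\sum_{j=1}^m2^{j-1}y_j=1$. Then $y_0$ takes each of the values $1,1/2,\dots,1/2^m$ at an extreme point.

In this paper we show that none of the three ingredients is needed if the cuts are suitably rounded. We consider

$$\max\{cz \mid z=(x,y),\ Ax+By\le b,\ x\in\mathbb Z_+^m,\ y\in\mathbb R_+^n\}, \tag{1}$$

with $h$ rows and $p=m+n$ variables. Let $Q$ be its set of solutions, $PQ=conv(Q)$, and $P$ its LP relaxation. We work under either of two hypotheses.

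- **(R)** $A$, $B$ and $b$ are integer. The positive integer $\Delta$ bounds the absolute values of the subdeterminants of $[A\ B\ b]$. We put $\sigma=p+\log\Delta$.
- **(T)** $B$ is integer, $A$ and $b$ are real, and the constraints include $x_j\le U$ for all $j$, where $U$ is a positive integer. The positive integer $\Delta_B$ bounds the absolute values of the subdeterminants of $B$. We put $\sigma=p+h+\log(U\Delta_B)$.

Every rational problem, bounded or not, satisfies (R) after its rows are scaled. Hadamard's inequality supplies a $\Delta$ for which $\sigma$ is polynomial in the input size.

**Theorem 1.** *Under (R) or (T) there is a set $\mathcal F$ of at most $2^{poly(\sigma)}$ inequalities with the following property. Every inequality valid for $Q$ is a nonnegative combination of at most $p+1$ members of $\mathcal F$ that are valid for $Q$. These members can be found with $poly(\sigma)$ arithmetic operations and comparisons. For rational input the computation takes polynomial time, and the members of $\mathcal F$ have size polynomial in $\sigma$ and in the size of $(A,B,b)$.*

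We call this computation *rounding* and the inequalities it returns *pieces*. The pieces imply the original cut, so one of them is violated by the current solution. This has three consequences.

(i) Under (R) or (T), every cutting plane algorithm that adds and keeps a violated piece at each iteration is finite, for any real objective (Theorem 4).

(ii) For 0-1 mixed integer programs with integer $B$, the bound on the number of iterations is independent of $A$, $b$ and $c$. For fixed charge network flow problems it depends only on the size of the graph. This parallels Tardos' theorem [22] for linear programs.

(iii) Every rational mixed integer program can be solved by a pure cutting plane algorithm whose storage and work per iteration are polynomial in the size of the *original* problem (Theorem 5).

The earlier finite algorithms that we know of prescribe how the cuts are generated. For the 0-1 mixed case, Balas, Ceria and Cornuéjols [1] avoid an integer objective by generating lift-and-project cuts in a fixed order from relaxations that grow during the run. With general integer variables, split cuts converge in the limit, see Del Pia and Weismantel [9], but not always finitely, see Cook, Kannan and Schrijver [5]. Jörg [16], Chen, Küçükyavuz and Sen [3], and Dash et al. [8] obtain finiteness from disjunctions with many terms. To our knowledge, none of these methods has a bound on the work per iteration that is polynomial in the original input. Cook [4] obtained cutting plane proofs in polynomial space for the pure integer case.

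Recently Lee [17] gave finite Gomory methods that accept any finite pivot rule. They use an adaptive lexicographic perturbation and an integer-valued objective, and he leaves irrational objectives open. Theorem 4 covers such objectives, although with rounded cuts the method is no longer a Gomory method in his sense. Engelhardt [10] makes Dantzig-type cuts finite for pure 0-1 problems by adding variables and performing satisfiability tests.

Our main tool is the decomposition of Frank and Tardos [11]. Dadush and Tiwari [6] used it to shorten the disjunctions of branching proofs, and Diophantine rounding against a bound on the size of vertices is standard in the ellipsoid literature [15]. The Frank–Tardos vector of a cut is valid but need not cut off the LP solution, whose denominators can be much larger than those of the vertices of $PQ$. We therefore use the decomposition to enclose the cut in a cone. To remove the dependence on $A$ and $b$, we build this cone in a larger space and intersect it with a subspace.

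Section 2 describes the information about $Q$ that rounding uses. Section 3 gives the procedure and proves Theorem 1. Section 4 contains the convergence results.

## 2 Describing the Solutions by a Frame

Let $d=p+1$ and write $\hat z=(z,1)\in\mathbb R^d$. We identify the inequality $\alpha z\le\beta$ with the vector $a=(\alpha,-\beta)$, so that it reads $a\hat z\le0$.

A *frame* is a pair $(G,N)$, where $N$ is a positive integer and $G$ is a real $d\times D$ matrix whose first $d$ columns form the identity. Its *candidates* are the vectors $Gu$ with $u\in\mathbb Z^D$ and $\|u\|_1\le N$. The frame *covers* $Q$ if there is a set $\Gamma$ of candidates such that

$$a\text{ is valid for }Q\iff ag\le0\quad\forall g\in\Gamma. \tag{2}$$

We say that $a'$ is *safe for* $a$ if $a'g\le0$ for every candidate $g$ with $ag\le0$. When the frame covers $Q$, an inequality that is safe for a valid inequality is itself valid. The set $\Gamma$ is never computed.

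**Proposition 1.** *Under (R), $Q$ is covered by the frame with $G=I$ and $N=(p+1)^3\Delta^2$. Under (T), $Q$ is covered by the frame with $N=(n^2+1)(mU+1)\Delta_B$ in which $G$ consists of $I$ followed by the columns $\theta e_{m+j}$, for $j=1,\dots,n$ and $\theta$ an entry of $[A\ b]$. In both cases $D+\log N$ is polynomial in $\sigma$.*

*Proof.* If $Q=\emptyset$, take $\Gamma=\emptyset$. Assume $Q\neq\emptyset$. For integer $x'$, call $\{(x,y)\in P\mid x=x'\}$ a slice. Slices are contained in $Q$.

A vertex $z=(x',y)$ of a slice is determined by a nonsingular square submatrix $B'$ of $B$, possibly empty with determinant 1. Let $A'$ and $b'$ be the corresponding rows of $A$ and $b$, let $q=|\det B'|$, and put $g(z)=q\hat z$. By Cramer's rule, each $qy_j$ is zero or is, up to sign, the determinant of $B'$ with one column replaced by $b'-A'x'$.

Assume (T). Expansion along that column writes $qy_j$ as an integer combination of entries of $[A\ b]$, with coefficients of total absolute value at most $n(mU+1)\Delta_B$. The remaining components $qx'$ and $q$ of $g(z)$ are nonnegative integers with sum at most $(mU+1)\Delta_B$. Hence $g(z)$ is a candidate. Each nonempty slice has the same recession cone as $P$. This cone is generated by integer vectors $r$ that vanish on $x$ and have $\|r\|_\infty\le\Delta_B$, so the vectors $(r,0)$ are candidates. Let $\Gamma$ consist of all these $g(z)$ and $(r,0)$.

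Assume (R). The vertices of $P$ have components at most $\Delta$, and its recession cone is generated by integer vectors $r$ with $\|r\|_\infty\le\Delta$. Any point of $Q$ is a convex combination of vertices of $P$ plus $\sum t_ir_i$, with at most $p$ terms and $t_i\ge0$. Subtracting $\sum\lfloor t_i\rfloor r_i$ gives a point in a slice with $\|x'\|_\infty\le(p+1)\Delta$. For a vertex $z$ of such a slice, linearity of the determinant gives

$$qy_j\le\Delta(1+\|x'\|_1)\le(p+1)^2\Delta^2.$$

The same bound holds for the other components of $g(z)$, so $g(z)$ is a candidate. Let $\Gamma$ consist of these $g(z)$ and the vectors $(r,0)$.

In both cases $\hat z\in cone(\Gamma)$ for every $z\in Q$, which gives one direction of (2). Conversely, let $a$ be valid. Then $ag(z)\le0$ because vertices of slices lie in $Q$. Also $a(r,0)\le0$, because $z+kr\in Q$ for all $z\in Q$ and $k\in\mathbb Z_+$. □

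*Example 1.* Let
$$Q=\{(x,y)\in\{0,1\}\times\mathbb R_+\mid y\le2x,\ y\le\sqrt2\}.$$
The extreme points of $PQ$ are $(0,0)$, $(1,0)$ and $(1,\sqrt2)$. A smaller frame than that of Proposition 1 suffices here, namely $G=[I\ \ \sqrt2e_2]$ and $N=3$. For instance, $(1,\sqrt2,1)=Gu$ with $u=(1,0,1,1)$. We will round the valid inequality $y\le1.42x$, which cuts off the vertex $(\sqrt2/2,\sqrt2)$ of $P$. □

## 3 Rounding a Cut

Fix a frame $(G,N)$. Given a cut $a$, we first enclose $G^Ta$ in a cone from a finite list, and then return to the space of the cut.

### 3.1 Enclosing a Vector in a Cone

We use the following result of Lenstra, Lenstra and Lovász.

**Theorem 2 ([18]).** *Given $r\in\mathbb Q^D$ and a rational $\delta\in(0,1)$, one can find in polynomial time $q\in\mathbb Z$ and $v\in\mathbb Z^D$ with $1\le q\le2^{D(D+1)/4}\delta^{-D}$ and $\|qr-v\|_\infty\le\delta$.* □

Put $\varepsilon=1/(N+2)$ and $T=2^{D^2}(2N+4)^D$. For a real vector $r$ with $\|r\|_\infty=1$, bisection gives a rational vector within distance $\varepsilon/(2T)$ of $r$ in each component. Applying Theorem 2 to it with $\delta=\varepsilon/2$, we find with $poly(D,\log N)$ operations an integer $q$ and an integer vector $v$ such that

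$$1\le q\le T,\qquad\|qr-v\|_\infty\le\varepsilon. \tag{3}$$

In the next proof, the vectors $v_i$ are those of Frank and Tardos [11], and $w_k$ is essentially their output. We need all of the partial combinations $w_1,\dots,w_k$.

**Proposition 2.** *Given a nonzero $w\in\mathbb R^D$, one can find with $poly(D,\log N)$ operations linearly independent vectors $w_1,\dots,w_k\in\mathbb Z^D$ such that*

*(i) $w=\sum_i\mu_iw_i$ with all $\mu_i>0$;*

*(ii) if $u\in\mathbb Z^D$, $\|u\|_1\le N$ and $wu\le0$, then $w_iu\le0$ for all $i$;*

*(iii) $\|w_i\|_\infty\le((N+2)T)^D$, and at most $(2T+1)^{D^2}$ different lists $(w_1,\dots,w_k)$ arise as $w$ varies.*

*For rational $w$ the computation takes polynomial time.*

*Proof.* Let $r_1=w$. While $r_i\ne0$, apply (3) to $r_i/\|r_i\|_\infty$ to obtain $q_i$ and $v_i$, and put

$$\lambda_i=\|r_i\|_\infty/q_i,\qquad r_{i+1}=r_i-\lambda_iv_i.$$

Then

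$$\|r_{i+1}\|_\infty\le\varepsilon\lambda_i. \tag{4}$$

Since $\varepsilon<1$, the vector $v_i$ agrees with $r_i/\lambda_i$ in every component where the latter is an integer. These include the zero components and those of largest absolute value. Hence $\|v_i\|_\infty=q_i$, the support of $v_i$ lies in that of $r_i$, and the support of $r_{i+1}$ is a proper subset of that of $r_i$. The process stops after $k\le D$ steps with $w=\sum_i\lambda_iv_i$. Each $v_i$ has a nonzero component where all later ones vanish, so the $v_i$ are linearly independent.

Define $w_0=0$ and

$$M_i=(N+1)q_i,\qquad w_i=M_iw_{i-1}+v_i\qquad(i=1,\dots,k). \tag{5}$$

The vectors $w_1,\dots,w_k$ are linearly independent. Substituting $v_i=w_i-M_iw_{i-1}$ gives $w=\sum\mu_iw_i$, where $\mu_k=\lambda_k$ and, for $i<k$,

$$\mu_i=\lambda_i-M_{i+1}\lambda_{i+1}=\lambda_i-(N+1)\|r_{i+1}\|_\infty>0$$

by (4). This proves (i).

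Let $u$ be as in (ii). If all $v_iu$ vanish, so do all $w_iu$. Otherwise let $j$ be the first index with $v_ju\ne0$. Then $w_iu=0$ for $i<j$, and $w_ju=v_ju$. All these numbers are integers and $|v_iu|\le Nq_i<M_i$, so (5) shows by induction that $w_iu$ has the sign of $v_ju$ for all $i\ge j$. By (i), $wu$ has this sign as well. It is therefore negative, which proves (ii).

The norm bound in (iii) follows from (5) by induction. The list is determined by $v_1,\dots,v_k$, which are at most $D$ nonzero integer vectors with entries in $[-T,T]$. This gives the count.

Finally, a rational $w$ may be scaled to be integer. Then $q_1\cdots q_{i-1}r_i$ is integer and $\|r_i\|_\infty\le\|w\|_\infty$, so all numbers have polynomial size. □

*Example 1 (continued).* We have $a=(-1.42,1,0)$, $w=G^Ta=(-1.42,1,0,\sqrt2)$ and $\varepsilon=1/5$. The choices $v_1=(-3,2,0,3)$, $v_2=(0,1,0,0)$ and $v_3=(0,0,0,-1)$, with $q_1=3$ and $q_2=q_3=1$, satisfy (3). They give
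$$w_1=(-3,2,0,3),\qquad w_2=(-12,9,0,12),\qquad w_3=(-48,36,0,47).$$
None of these has the form $G^Ta'$, so none is yet an inequality in $x$ and $y$. □

### 3.2 Returning to the Space of the Cut

**Theorem 3.** *For every frame there is a set $\mathcal F\subset\mathbb R^d$ with*
$$|\mathcal F|\le2^D(2T+1)^{D^2}=2^{O(D^3(D+\log N))}$$
*such that every $a\in\mathbb R^d$ is a nonnegative combination of at most $d$ members of $\mathcal F$ that are safe for $a$. They can be found with $poly(D,\log N)$ operations, and in polynomial time when $G$ and $a$ are rational. For rational $G$, the members of $\mathcal F$ have size polynomial in that of $(G,N)$. When $G=I$, the pieces are the integer vectors of Proposition 2.*

*Proof.* Assume $a\neq0$ and apply Proposition 2 to $w=G^Ta$, which is nonzero. The cone

$$K=\{a'\in\mathbb R^d\mid G^Ta'\in cone(w_1,\dots,w_k)\}$$

contains $a$. Every $a'\in K$ is safe for $a$. Indeed, if $Gu$ is a candidate with $a(Gu)\le0$, then $wu\le0$. So $w_iu\le0$ for all $i$, and $a'(Gu)=(G^Ta')u\le0$.

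Let $S$ be the subspace of all $\nu\in\mathbb R^k$ for which $\sum\nu_iw_i$ lies in the range of $G^T$. The map $G^T$ is injective and the $w_i$ are linearly independent. Hence $\dim S\le d$, and the equation $G^Ta'=\sum\nu_iw_i$ defines a linear bijection between $K$ and $S\cap\mathbb R^k_+$. Under it, $a$ corresponds to $\mu$.

For $\nu\in S$, let $S(\nu)$ be the space of vectors of $S$ whose support is contained in that of $\nu$. Call $\nu\in S\cap\mathbb R_+^k$ *elementary* if $\dim S(\nu)=1$ and $\sum\nu_i=1$. An elementary vector is determined by its support, so there are at most $2^D$ of them. Let $\mathcal F$ consist of the vectors $a'$ that correspond to elementary vectors, over all lists that Proposition 2 can produce. The bound on $|\mathcal F|$ follows from part (iii) of that proposition. Each member of $\mathcal F$ is determined by a linear system formed from $G$ and the $w_i$, which gives the bound on its size.

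It remains to decompose $\mu$, which we do as in the proof of Carathéodory's theorem. Start with $\nu=\mu$. While $\dim S(\nu)\ge2$, compute a basis of $S(\nu)$ and take a basis vector $s$ that is not parallel to $\nu$. Change its sign if necessary so that it has a positive entry. Subtract from $\nu$ the largest multiple of $s$ that keeps it nonnegative. The result is nonzero and has smaller support, so after fewer than $D$ steps $\nu$ is a multiple of an elementary vector.

Now subtract from $\mu$ the largest multiple of this elementary vector that keeps $\mu$ nonnegative. This lowers $\dim S(\mu)$. After at most $d$ repetitions we have $\mu=0$, and the decomposition is complete.

For rational data, every vector subtracted is a multiple of an integer vector of polynomial size, computed from $G$, the $w_i$ and a support. Each of the $O(D^2)$ subtractions therefore adds only polynomially many bits to the common denominator and to the numerators.

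When $G=I$ we have $S=\mathbb R^k$, and the elementary vectors are the unit vectors. □

Theorem 1 follows from Proposition 1 and Theorem 3.

*Example 1 (continued).* The nonzero members of $K$ are positive multiples of vectors $a'=(-s,1,0)$. For these,
$$G^Ta'=\tfrac s3v_1+\left(1-\tfrac{2s}3\right)v_2+(s-\sqrt2)v_3.$$
This vector lies in $cone(w_1,w_2,w_3)$ exactly when
$$\tfrac s3\ge4\left(1-\tfrac{2s}3\right)\ge16(s-\sqrt2)\ge0,$$
that is, when $\sqrt2\le s\le(3+12\sqrt2)/14$. The two endpoints give the pieces. The first is $y\le\sqrt2x$, the one facet of $PQ$ that is missing from $P$. □

### 3.3 Properties of the Pieces

The set of candidates is symmetric about the origin. A piece is therefore tight at every candidate at which the cut is tight. In particular, if $PQ$ is full-dimensional, a facet-defining cut is returned unchanged up to scaling. Since $\pm e_j$ are candidates, a zero coefficient stays zero and no coefficient takes the opposite sign. So rounding never increases density.

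For mixed problems the pieces cannot always be derived by split cuts, since Theorem 4 below would then contradict [5]. For bounded pure integer problems they can. Recall that a split cut is an inequality valid on both parts $v\hat x\le-1$ and $v\hat x\ge0$ of the current polyhedron, for some integer vector $v$.

**Proposition 3.** *Let $n=0$, $G=I$ and $N=mU+1$. All pieces of a cut can be derived from the cut and the bounds $0\le x_j\le U$ by a sequence of at most $(m+1)(m+2)/2$ split cuts.*

*Proof.* We use the notation of Proposition 2 with $w=a$. Every real $x$ within the bounds has $\|\hat x\|_1\le N$. Suppose that $w_1,\dots,w_{l-1}$ have been derived. We derive $w_l$ with $l$ cuts, which suffices because $k\le m+1$.

We have $a=\lambda_lw_l+\sum_{i<l}\mu_iw_i+r_{l+1}$, and $|r_{l+1}\hat x|<\lambda_l$ by (4). Hence the integer vector $g=w_l+\sum_{i<l}\lceil\mu_i/\lambda_l\rceil w_i$ satisfies $g\hat x<1$ on the current polyhedron. So $g\hat x\le0$ is a split cut.

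Now suppose that we have derived $g=w_l+\sum_{i\le j}k_iw_i$, with $1\le j<l$ and all $k_i\ge0$. By (5), the vector $g'=g-k_jv_j$ has the same form with $j-1$ in place of $j$. We split on $v_j$.

If $v_j\hat x\ge0$, then $g'\hat x\le g\hat x\le0$. If $v_j\hat x\le-1$, then $w_j\hat x\le-1$. By induction $w_i\hat x\le-M_i+Nq_i\le-1$ for $j<i\le l$, so again $g'\hat x\le0$. Thus $g'$ is a split cut. After $l-1$ such steps we reach $w_l$. □

## 4 Finitely Convergent Algorithms

A cut is available at every vertex outside $Q$. Suppose a tableau row reads $x_k+\sum_j\tilde a_js_j=\tilde b$, where the $s_j\ge0$ are nonbasic and $\tilde b$ has fractional part $f>0$. Then Gomory's inequality [13]

$$\sum_j\max\{\tilde a_j/f,\ -\tilde a_j/(1-f)\}\,s_j\ge1 \tag{6}$$

is valid and violated.

### 4.1 Arbitrary Cuts and Arbitrary Rules

A *rounded cutting plane algorithm* starts with $P_0=P$. At iteration $t$ it selects, in any way, a point $z^t\in P_t$ and an inequality that is valid for $Q$ and violated by $z^t$. It rounds this inequality. It then forms $P_{t+1}$ by adding to $P_t$ at least one piece violated by $z^t$, together with any finite set of other valid inequalities.

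**Theorem 4.** *Under (R) or (T), a rounded cutting plane algorithm performs at most $|\mathcal F|\le2^{poly(\sigma)}$ iterations. Moreover,*

*(i) if $c$ is a real objective bounded above on $P$, each $z^t$ is an optimal vertex of $P_t$, and the algorithm continues while $P_t\ne\emptyset$ and $z^t\notin Q$, then it ends with an optimal solution of (1) or with $P_t=Q=\emptyset$;*

*(ii) if the algorithm continues while $P_t$ has a vertex outside $Q$, then it ends with $P_t=PQ$.*

*Proof.* The cut is a nonnegative combination of its pieces, so some piece is violated by $z^t$. Since $z^t$ satisfies all pieces added earlier, this piece is a new member of $\mathcal F$. This bounds the number of iterations.

By Theorem 1, $Q\subseteq P_t$ for all $t$. By (6), the algorithm can continue at any vertex outside $Q$. This gives (i).

In (ii), the final $P_t$ is empty or is a pointed polyhedron whose vertices lie in $Q$. Its recession cone lies in that of $P$, which is generated by integer vectors $r$ with $Q+r\subseteq Q$. Hence $P_t\subseteq PQ$. □

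For example, the cuts of [20] may be taken from any fractional row of any optimal tableau, without scaling the objective. For pure integer programs under (R), the pieces have integer slacks. If only pieces are added, Dantzig's cuts therefore remain valid, and they too give a finite algorithm. For bounded pure integer programs, Proposition 3 and (6) give an algorithm that uses only split cuts and is finite under every selection rule.

Since other inequalities may be added freely, it also suffices to round one cut at regular intervals, provided that its violated piece is kept.

### 4.2 Polynomial Space and Polynomial Time per Iteration

To save space we must discard cuts. For this purpose we use a lexicographic order, but the choice of the source row remains free.

**Theorem 5.** *There is a finite pure cutting plane algorithm that, for every rational instance of (1), finds an optimal solution or determines that the instance is infeasible or unbounded. It stores at most $p+1$ cuts. Under (R), their coefficients are integers of $O(p^2(p+\log\Delta))$ bits. The space used and the time of each iteration are polynomial in the size of the instance.*

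*Proof.* Scale the rows so that (R) holds. If $cz$ is unbounded above on $P$, then $P$ has an integer ray $r$ with $cr>0$. The problem is then unbounded or infeasible, and a run with $c=0$ decides which. So assume that $cz$ is bounded above on $P$.

Call $z$ *better* than $z'$ if $(-cz,z_1,\dots,z_p)$ is lexicographically smaller than $(-cz',z'_1,\dots,z'_p)$. Every nonempty rational polyhedron contained in $P$ has a unique best point. It is a vertex and can be found by solving $p+1$ linear programs. Starting with an empty pool of cuts, repeat the following steps.

1. Find the best point $z^t$ of $P$ subject to the pool. Stop if there is none or if $z^t\in Q$.
2. While some cut can be removed from the pool without changing the best point, remove it.
3. Form (6) from any fractional row of a tableau for $z^t$, round it, and add one violated piece to the pool.

We claim that at most $p$ cuts survive Step 2. The points of $P$ that are better than $z^t$ form a convex set $C$. The set $C$ and the halfspaces of the pool have no common point. By Helly's theorem, at most $p+1$ of these sets already have no common point. One of them is $C$, since all the halfspaces contain $z^t$. So $p$ cuts suffice to keep $z^t$ best, and any further cut would have been removed.

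The best point becomes strictly worse at each iteration, so no pool occurs twice after Step 2. Hence there are at most $(|\mathcal F|+1)^p$ iterations. All cuts are valid, so the answer is correct.

The bound on the coefficients is Proposition 2(iii) with $D=p+1$ and $N=(p+1)^3\Delta^2$. Each linear program thus involves the original data and at most $p+1$ cuts of polynomial size. Its tableau and the cut (6) have polynomial size, and all three steps take polynomial time. □

### 4.3 The Number of Cuts Requested

The *height* of a rational point $z$ is $\|u\|_1$, where $u$ is the smallest positive multiple of $\hat z$ that is integer. Let $X_N$ be the set of points of height at most $N$. When $G=I$, Theorem 3 bounds the number of iterations by $N^{O(p^3)}$ for fixed $p$ and large $N$.

We now lower the exponent to $p+1$ by rounding the whole relaxation and choosing the vertex to be cut off. This exponent is best possible when the cut generator is arbitrary and the only other information used is the height bound. The first step is Lenstra's algorithm [19], applied to a set for which it never has to branch.

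**Proposition 4.** *There is an integer $\kappa=2^{O(p^2)}$ and a polynomial time algorithm that, given a rational polytope $R\subset\mathbb R^p$ and $N$, finds a point of $R\cap X_{\kappa N}$ or reports correctly that $R\cap X_N=\emptyset$.*

*Proof.* We use [21, Theorem 18.7]. For a rational system of inequalities in $k$ variables, it finds in polynomial time either an integer solution, or a nonzero integer linear function that varies by at most $2k(k+1)2^{k(k-1)/4}$ over the solution set. Let $\omega$ be this bound for $k=d$, rounded up, and put $\kappa=d(\omega+2)$.

Let $\hat R\subset\mathbb R^d$ be the cone given by the homogenized inequalities of $R$ and $u_d\ge0$. We maintain a rational subspace $L$, initially $\mathbb R^d$, that contains every integer $u\in\hat R$ with $\|u\|_\infty\le N$. Put
$$C=\{u\in\hat R\cap L\mid\|u\|_\infty\le N\}.$$
If $C$ has no point $u^*$ with $u^*_d\ge1$, then $R\cap X_N=\emptyset$. Otherwise apply the quoted algorithm to $u^*+(\omega+1)C$, in the coordinates of a basis of $L\cap\mathbb Z^d$.

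This set lies in $(\omega+2)C$, and its points have $u_d\ge1$. An integer point of it therefore gives a point of $R\cap X_{\kappa N}$.

In the other case we obtain a nonzero $w\in L$ such that $wu$ is an integer on $L\cap\mathbb Z^d$ and varies by less than 1 over $C$. Since $0\in C$, we have $wu=0$ for all integer $u\in C$. Apply Proposition 2 to $w$ with $dN$ in place of $N$. By part (ii), used for $u$ and $-u$, every $w_i$ vanishes on the integer points of $C$. By part (i), some $w_i$ does not vanish on $L$. Add the equation $w_iu=0$ to the description of $L$ and repeat.

This happens at most $d$ times, and the size of each added equation is polynomial in $d$ and $\log N$. □

**Theorem 6.** *(i) Let $P$ be a rational polytope, let $c$ be integer, and let all vertices of $PQ$ lie in $X_N$. Suppose that a generator returns, for any vertex outside $Q$ of a relaxation, a violated rational inequality valid for $Q$. Then (1) can be solved with at most $2^{O(p^3)}N^{p+1}$ calls to the generator. The work between calls is polynomial in the size of the current relaxation, $c$ and $N$, and it removes no point of $X_N$ from the relaxation.*

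*(ii) For each $p\ge1$ there is an infeasible instance with the following property. Consider algorithms that call a generator only at vertices of the current relaxation, remove no point of $X_N$ by other means, and stop only when no point of $X_N$ remains. For every $N$, some generator forces all of them to make $\Omega(N^{p+1})$ calls, where $p$ is fixed and $N\to\infty$.*

*Proof.* (i) Put $M=\kappa N$, $\Lambda=M^3+1$ and $\tilde c=\Lambda^pc+\sum_{j=1}^p\Lambda^{p-j}e_j$. Two points of $P\cap X_M$ differ by at most $M$ in each component. The values of an integer linear function at these points are equal or differ by at least $1/M^2$. It follows that $\tilde c$ orders $P\cap X_M$ lexicographically by $(cz,z_1,\dots,z_p)$.

Let $P_t$ be the current relaxation and apply Proposition 4 to it. If it reports $P_t\cap X_N=\emptyset$, then $Q=\emptyset$. Otherwise we have a point $v\in P_t\cap X_M$. Let $\tau=1+\max_{P_t}\tilde cz$.

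While $\tau-\tilde cv>1/M^2$, put $\tau'=(\tau+\tilde cv)/2$ and apply Proposition 4 to $\{z\in P_t\mid\tilde cz\ge\tau'\}$. Replace $v$ by the point found or, if none is found, replace $\tau$ by $\tau'$. Each step at least halves $\tau-\tilde cv$, and $\tilde cz<\tau$ always holds on $P_t\cap X_N$.

At the end, each $z\in P_t\cap X_N$ equals $v$ or has $\tilde cz\le\tilde cv-1/M^2$. Therefore the inequalities

$$c(z-v)\le0,\qquad(M^3\tilde c\pm e_j)(z-v)\le0\quad(j=1,\dots,p)$$

hold on $P_t\cap X_N$, and hence on $PQ$. They are tight at $v$ and their normals span $\mathbb R^p$. Once they are added, $v$ is an optimal vertex for $c$.

If $v\in Q$, it is optimal for (1). Otherwise we call the generator and add its cut. Each call removes a different point of $P\cap X_M$, and there are at most $(M+1)^{p+1}$ such points.

(ii) Take $P=[1/3,2/3]^p$ with $m\ge1$. Then $Q=\emptyset$ and every inequality is valid. A vertex $v$ of $P_t$ can be strictly separated from the finite set $(P_t\cap X_N)\setminus\{v\}$. A generator that does so forces at least $|P\cap X_N|$ calls. This is the number of primitive integer vectors in the dilation by $N$ of the convex body $\{u\in\hat P\mid\|u\|_1\le1\}\subset\mathbb R^{p+1}$. Primitive vectors have density $1/\zeta(p+1)$, so the number is $\Omega(N^{p+1})$. □

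## 5 Conclusions

For rational mixed integer programs, finite convergence need not restrict the choice of cuts. Any violated valid inequality will do once it is rounded, and its pieces are together at least as strong and are no denser. The argument uses integrality only to construct a frame and to find a cut. It therefore applies to other problems in which the solutions to be preserved are known to be candidates, for example the vertices of a rational polytope in concave minimization.

We make no claim about practical efficiency, since the iteration bounds are exponential and the polynomials have high degree. We do not know whether, for 0-1 mixed integer programs, a polynomial time rounding can achieve a bound of $2^{poly(p+h)}$ iterations with no dependence on $B$.
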